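# How Many Rounds of κ\* Does It Take to Demix a Mutual Contamination Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jointly irreducible base distributions can be recovered from unknown mixtures of them by repeated use of the κ\* operator, in its two-sample or its multi-sample form. We determine how far such procedures can be shortened when calls to the operator are made in parallel rounds. For $L$ base distributions, the two-sample operator requires $L(L-1)$ calls and $\lceil L/2\rceil$ rounds, and one algorithm attains both numbers. The multi-sample operator requires $\log_2L+O(1)$ rounds, and this is also attained. No budget of calls depending only on $L$ lowers either bound on rounds. For mixing matrices of bounded aspect ratio, we find the logarithm of the optimal number of two-sample calls, up to an absolute constant factor, for every number of rounds below $L/2$.

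## 1 Introduction

Suppose that $L\ge2$ unknown *base distributions* $P_1,\dots,P_L$, on an arbitrary measurable space, are seen only through $L$ mixtures
$$\tilde P=\Pi P .$$
Here $P=(P_1,\dots,P_L)^T$, and the *mixing matrix* $\Pi$ is row-stochastic and unknown. To *demix* is to recover $P$ up to a permutation.

Katz-Samuels and Scott (2016) showed that demixing is possible when $\Pi$ is invertible and the $P_j$ are jointly irreducible. Their algorithms touch the distributions through two primitives only. The *two-sample* operator $\kappa^*(F_0\mid F_1)$ is the largest proportion of $F_1$ that can be removed from $F_0$. The *multi-sample* operator $\kappa^*(F_0\mid F_1,\dots,F_K)$ removes several distributions at once. Their Demix algorithm uses the first primitive. It has $L-1$ levels of recursion and loops whose lengths depend on $\Pi$.

In practice, every call is an estimation problem, and a call that depends on earlier answers inherits their errors. The same paper ends by weighing the two primitives. The two-sample operator has estimators with known rates, while the multi-sample operator may save estimation steps. Neither the number of steps required nor the possible saving is quantified.

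Our contributions are as follows.

(i) With the two-sample operator, demixing with $N$ calls in $r$ rounds is possible if and only if $N\ge L(L-1)$ and $r\ge L/2$ (Theorem 3). The linear depth of Demix is therefore unavoidable.

(ii) With the multi-sample operator, the least number of rounds lies between $\lfloor\log_2L\rfloor$ and $\lceil\log_2L\rceil+1$ (Theorems 2 and 5). The saving is exponential, and no larger.

(iii) If $\Pi$ has aspect ratio at most $\chi$ and only $r<L/2$ rounds are allowed, the optimal number of two-sample calls is
$$L^{\Theta(1)}\binom{\lceil L/r\rceil+\lceil\chi^{2/r}\rceil}{\lceil L/r\rceil}^{\Theta(1)},$$
with absolute constants (Theorem 4).

### 1.1 Notation

Write $[n]=\{1,\dots,n\}$. Let $e_j$ be the standard basis vectors, $\mathbf 1$ the all-ones vector, $u=\mathbf 1/L$, and $H=\mathbf 1^\perp\subset\mathbb R^L$. The columns of $\Pi$ are $c_1,\dots,c_L$, so $\sum_jc_j=\mathbf 1$. Unmarked norms are Euclidean, and $A_1,A_2,\dots$ are positive absolute constants. For $m,q>0$, put
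$$\Lambda(m,q)=\min(m,q)\,\log\frac{e\max(m,q)}{\min(m,q)} .$$
This function is nondecreasing in each argument and homogeneous of degree one. At positive integers, it is within a factor $2$ of $\log\binom{m+q}{m}$.

## 2 Related Work

### 2.1 Demixing with κ\*

The two-sample operator comes from Blanchard et al. (2010). The multi-sample operator and joint irreducibility come from Blanchard and Scott (2014), who decontaminate under a sign condition on $\Pi^{-1}$. Katz-Samuels and Scott (2016) treat all invertible $\Pi$. The journal version (Katz-Samuels et al., 2019) discusses special cases in which one operator can replace the other. We know of no earlier lower bound on rounds for either operator.

### 2.2 Probing and Parallel Optimization

A two-sample call shoots a ray inside an unknown simplex, so our problem is a form of geometric probing (Cole and Yap, 1987). Dobkin et al. (1990) reconstruct polytopes by sequential probes. The order $L^2$ for a simplex, and the recovery of a facet from nearby probes, belong to that literature. Lindenbaum and Bruckstein (1992) study simultaneous probes of planar polygons. We study how the number of rounds grows with the dimension when each round may be arbitrarily large.

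Ding et al. (2015) and Damle and Sun (2017) find extreme points by maximizing one batch of random linear functions. Their costs depend on the smallest solid angle of a normal cone. The bound of Damle and Sun on this angle, in terms of distances, is exponentially small in the dimension. Vertex component analysis (Nascimento and Bioucas-Dias, 2005) instead uses one direction at a time, orthogonal to the vertices already found. Our two-sample algorithms combine these two ideas. The analysis of the combination and its optimality are new.

Hiding successive layers of an instance behind a random rotation is standard in lower bounds for parallel optimization (Nemirovski, 1994; Bubeck et al., 2019). Those bounds concern Lipschitz minimization on a ball and do not give the thresholds above. Our use of Šidák's inequality for a polytope with few vertices follows Gluskin (1989).

## 3 The Oracle Model

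### 3.1 Background

We keep the sufficient conditions of Katz-Samuels and Scott throughout.

**(A′)** The $P_j$ are jointly irreducible: whenever $\sum_j\gamma_jP_j$ is a distribution, every $\gamma_j\ge0$.

**(B′)** $\Pi$ is invertible.

A vector $a$ with $\langle a,\mathbf 1\rangle=1$ names the signed measure $a^T\tilde P=\sum_j\langle a,c_j\rangle P_j$. By **(A′)**, this is a distribution exactly when $a$ lies in the simplicial cone
$$\mathcal K(\Pi)=\{a:\langle a,c_j\rangle\ge0\text{ for all }j\}.$$

**Definition 1.** A *call* consists of such vectors $(a_0\mid a_1,\dots,a_K)$, with $K\le L$. The answer is "invalid" if some $a_i\notin\mathcal K(\Pi)$. Otherwise it is the solution $\nu$ of
$$\text{maximize }\sum_i\nu_i\quad\text{subject to}\quad\nu\ge0,\quad a_0-\sum_i\nu_ia_i\in\mathcal K(\Pi),\tag{1}$$
with ties broken lexicographically. The call is *two-sample* if $K=1$.

The optimal value of (1) is $\kappa^*$, and $\nu$ also determines the residue. The answers do not depend on $P$, so our results hold for every choice of jointly irreducible base distributions.

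An algorithm has *budget* $(N,r)$ if it always makes at most $N$ calls in at most $r$ rounds. The calls in a round are Borel functions of a random seed and the answers from earlier rounds. The output is an $L\times L$ matrix $C$.

The algorithm *succeeds* if $C\Pi$ is a permutation matrix, so that $C\tilde P$ is a permutation of $P$. It *approximately succeeds* if each row of $C\Pi$ is at $\ell_1$ distance less than $1/2$ from the corresponding row of a single permutation matrix.

**Definition 2.** A budget is *achievable* if there is a family of algorithms with that budget, indexed by $\eta>0$, whose success probability tends to $1$ as $\eta\to0$ for every $\Pi$.

In our algorithms, $\eta$ is a step size. By dominated convergence, a budget is not achievable if, under some prior on $\Pi$, all algorithms with that budget succeed with probability at most $3/4$.

### 3.2 The Simplex of Columns

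Put $w_j=\langle u,c_j\rangle>0$ and $v_j=c_j/w_j-\mathbf 1\in H$. The $v_j$ are affinely independent. Up to scale, their only linear relation is $\sum_jw_jv_j=0$, and $\sum_jw_j=1$. They are therefore the vertices of a simplex in $H$ with the origin in its interior. This simplex determines $w$, and hence determines $\Pi$ up to the order of its columns.

For $x\in H$, we have
$$\langle u-x,c_j\rangle=w_j(1-\langle x,v_j\rangle).\tag{2}$$
Let $h(x)=\max_j\langle x,v_j\rangle$. With $t=1/(L\|x\|)$, the vector $u-tx$ is a probability vector, and the call $(u-tx\mid u)$ returns $1-th(x)$. Thus one two-sample call evaluates $h$.

**Definition 3.** The *aspect ratio* $\chi(\Pi)$ is the diameter of $\operatorname{conv}(v_1,\dots,v_L)$ divided by its smallest altitude.

For doubly stochastic $\Pi$, the aspect ratio is at most $\sqrt2$ times the usual condition number.

## 4 Necessary Conditions

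We begin with the number of calls. Full proofs for this section are in the Appendix.

**Proposition 1.** *An algorithm making fewer than $L(L-1)$ two-sample calls has success probability zero for Lebesgue-almost every $\Pi$.*

The next result shows that extra calls are a poor substitute for rounds.

**Theorem 1.** *Let $1\le r<L/2$ and $\chi\ge3$. There is a prior on $\{\Pi:\chi(\Pi)\le\chi\}$ under which every two-sample algorithm with budget $(N,r)$ approximately succeeds with probability at most*
$$\tfrac12+8LN\exp\big(-A_1\Lambda(L/r,\chi^{2/r})\big).$$

*Sketch.* We divide the vertices into $r+1$ blocks of geometrically decreasing width and rotate the simplex at random. In round $\ell$, a ray almost always meets a constraint from the first $\ell$ blocks before any later one. The last vertex never affects an answer, so it can be moved without detection. ∎

A multi-sample call searches a whole subspace and can reach narrow blocks at once. It requires a different construction.

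**Theorem 2.** *Let $L\ge2^{r+1}$. For every $N$ and $\delta>0$, there is a prior on $\Pi$ under which every multi-sample algorithm with budget $(N,r)$ succeeds with probability at most $\delta$.*

*Sketch.* We embed a hard cone of half the dimension as one factor of a product cone, and distort the product at random. At the optimum of a first-round call, the constraints of that factor are then either all tight or all slack. The first round is thus useless for learning the factor, and we apply induction. ∎

## 5 Sufficient Conditions

Both two-sample algorithms use the following subroutine, which makes $L-1$ simultaneous calls.

> **Read**$(g)$
> 1. Draw independent uniform unit vectors $b_2,\dots,b_{L-1}\in H$.
> 2. Evaluate $h$ at $g,\ g+\eta b_2,\ \dots,\ g+\eta b_{L-1}$.
> 3. Return the $v\in H$ with $\langle x,v\rangle=h(x)$ at these points $x$.

For $g\ne0$, these points almost surely form a basis of $H$. If $\langle g,v_j-v_i\rangle>\eta\|v_j-v_i\|$ for all $i\ne j$, then Read$(g)$ returns $v_j$.

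### 5.1 The PairDemix Algorithm

> **PairDemix**
> 1. Set $T\leftarrow\emptyset$.
> 2. Repeat $\lfloor L/2\rfloor$ times: project a fresh standard Gaussian vector of $H$ onto $\operatorname{span}(T)^\perp$ to get $g$, and add Read$(g)$ and Read$(-g)$ to $T$.
> 3. If $L$ is odd, find $g\in H$ with $\langle g,v\rangle=-1$ for all $v\in T$, and add Read$(g)$ to $T$.
> 4. Form the mixing matrix with vertices $T$ and return its inverse.

**Theorem 3.** *With two-sample calls, the budget $(N,r)$ is achievable if and only if $N\ge L(L-1)$ and $r\ge L/2$.*

*Proof.* Necessity follows from Proposition 1 and from Theorem 1 with $\chi$ large.

PairDemix has budget $(L(L-1),\lceil L/2\rceil)$. Consider its ideal run, in which Read returns the maximizing vertex. In step 2, both $h(g)$ and $h(-g)$ are positive. The maximizers of $g$ and $-g$ therefore differ and lie outside $T$.

For distinct $v_i,v_j\notin T$, we have $v_i-v_j\notin\operatorname{span}(T)$, because the only relation among the vertices has coefficients of one sign. The maximizers are thus almost surely unique. In step 3, the remaining vertex is the unique maximizer. Almost surely, the actual run equals the ideal run for all small $\eta$. ∎

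### 5.2 The BatchDemix Algorithm

With fewer rounds, we draw many directions at a time.

> **BatchDemix**$(r,k)$
> 1. Set $T\leftarrow\emptyset$.
> 2. Repeat $r$ times, stopping if $|T|=L$:
>    - Let $W$ be the orthogonal complement in $H$ of $\{v-v':v,v'\in T\}$.
>    - Draw $k$ independent standard Gaussian vectors $g\in W$ and run Read on each.
>    - Discard the results with $h(g)=\langle g,v\rangle$ for some $v\in T$. Add the others to $T$.
> 3. Form the mixing matrix with vertices $T$ and return its inverse.

Let $N^*(L,r,\chi)$ be the least $N$ such that some two-sample algorithm with budget $(N,r)$ succeeds with probability at least $2/3$ whenever $\chi(\Pi)\le\chi$.

**Theorem 4.** *For all $1\le r<L/2$ and $\chi\ge3$,*
$$A_2\le\frac{\log N^*(L,r,\chi)}{\log L+\Lambda(L/r,\chi^{2/r})}\le A_3 .$$
*The upper bound is attained by BatchDemix.*

*Sketch.* A round finds every vertex whose normal cone is not too small. If there are few such vertices, all the others must be close to their affine hull. Each round therefore finds many vertices or greatly shrinks the projected simplex. The aspect ratio limits the total shrinkage. ∎

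Three consequences illustrate the trade-off.

- If $r$ and $\chi^{2/r}$ are at most $L^{1/3}$, then $N^*=L^{\Theta(\chi^{2/r})}$. In this range, a single round costs $L^{\Theta(\chi^2)}$ calls.
- For $r\le\sqrt L$, polynomially many calls in $L$ suffice if and only if $r=\Omega(\log\chi)$.
- If $\chi^{1/r}\ge L/r$, then $N^*=L^{\Theta(1)}\chi^{\Theta(L/r^2)}$.

### 5.3 The SplitDemix Algorithm

SplitDemix, specified in Section 8.3, maintains a chain of faces of $\mathcal K(\Pi)$. In each round, it uses multi-sample calls to insert a face halfway between every two consecutive faces. Once the chain is complete, one further round reads all the columns.

**Theorem 5.** *With multi-sample calls, the budget $(2L^2,\lceil\log_2L\rceil+1)$ is achievable.*

## 6 Estimation

Demix applies $\kappa^*$ to residues, from which no samples are available. PairDemix applies it only to convex combinations of the observed distributions. It is also stable under errors in the answers.

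**Proposition 2.** *Fix $\Pi$ and $\eta$. For almost every seed on which PairDemix succeeds, changing each answer by at most $\tau$ changes the output by $O(\tau)$ as $\tau\to0$.*

*Proof.* PairDemix does not branch on its answers. Along the exact run, it evaluates the Lipschitz function $h$, normalizes nonzero vectors, projects off the span of linearly independent vectors, and solves nonsingular linear systems. Each operation is locally Lipschitz. ∎

On these seeds, the output inherits the rate of any estimator of $\kappa^*(a^T\tilde P\mid u^T\tilde P)$ that converges uniformly over probability vectors $a$. The implied constant depends on $\Pi$, $\eta$ and the seed.

## 7 Discussion

The upper bounds carry over to partial label models. If the zero pattern of $\Pi$ is known and has distinct columns, it fixes the order of the recovered columns.

The lower bounds on rounds need not carry over. Suppose that no column's support contains another's, and let $a$ be uniform on the zero entries of $c_j$. By (2), $v_j$ is the unique maximizer in the direction $u-a$. All vertices can then be read in one round. The number of rounds for a general pattern remains open.

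Our lower bounds concern methods that reach the data only through $\kappa^*$. They are not sample complexity bounds, and they do not constrain methods that work directly with a fitted classifier, such as that of de la Fuente and Thaler (2026). We have not optimized the constants in Theorem 4, and a gap of at most two rounds remains for the multi-sample operator.

## 8 Appendix

### 8.1 General Facts

Let $Z$ be standard normal. Comparing a square with its inscribed and circumscribed discs gives, for $s\ge0$,
$$1-e^{-s^2/2}\le\Pr(|Z|\le s)^2\le1-e^{-s^2},\qquad\text{and hence}\qquad\Pr(Z>s)\ge\tfrac14e^{-s^2}.\tag{3}$$

We also use three standard inequalities.

- For centered jointly Gaussian $X_i$, $\Pr(|X_i|\le s_i\ \forall i)\ge\prod_i\Pr(|X_i|\le s_i)$ (Šidák, 1967).
- For $z$ uniform on the unit sphere of $\mathbb R^d$, $\|b\|\le1$ and $s\ge0$, $\Pr(\langle z,b\rangle>s)\le e^{-ds^2/2}$ (Ball, 1997, Lemma 2.2).
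- For $\gamma$ standard Gaussian in $\mathbb R^d$ and $\lambda\ge1$, $\Pr(\|\gamma\|>\lambda\sqrt d)\le e^{-d(\lambda-1)^2/2}$.

### 8.2 Necessary Conditions

#### 8.2.1 Proof of Proposition 1

By Fubini's theorem, it suffices to treat deterministic algorithms. Matrices with unit row sums form an affine space of dimension $L(L-1)$. We show by induction on $N$ that an algorithm with $N$ calls succeeds only on a null subset of any affine subspace $\mathcal E$ of dimension greater than $N$.

With no calls, it succeeds on at most $L!$ matrices. Otherwise, let $(a\mid b)$ be its first call. Partition the admissible matrices in $\mathcal E$ into finitely many Borel sets. On each set, the answer is either "invalid" or $\varphi=\langle a,c_j\rangle/\langle b,c_j\rangle$ for a fixed $j$, with positive denominator.

If the answer is "invalid" or $\varphi$ is constant, the induction hypothesis applies directly. Otherwise the numerator and denominator are linearly independent affine functions on $\mathcal E$. Then $\varphi$ has nowhere-vanishing gradient, and its level sets lie in hyperplanes of $\mathcal E$. By induction, the success set is null within each level set. The coarea formula completes the proof. ∎

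#### 8.2.2 Proof of Theorem 1

Set $m=\lfloor(L-1)/r\rfloor\ge2$, $\rho=(3/\chi)^{1/r}\le1$ and $q=\rho^{-2}$. Since $m\ge L/(2r)$ and $q\ge\chi^{2/r}/9$,
$$\Lambda(m,q)\ge\Lambda(L/r,\chi^{2/r})/9.\tag{4}$$

Split $[L]$ into consecutive blocks $B_1,\dots,B_r$ of size $m$ and a nonempty last block $B_{r+1}$. We write $B_{\ge\ell}$, $B_{>\ell}$ and so on for unions of blocks. Let $E_\ell$ and $U_\ell$ be the spaces of vectors in $H$ supported on $B_\ell$ and on $B_{\ge\ell}$, respectively. For $\ell\le r$, there is an orthogonal decomposition
$$U_\ell=E_\ell\oplus\mathbb Rf_\ell\oplus U_{\ell+1}.$$

Let the symmetric matrix $D$ act as $\rho^{\ell-1}$ on $E_\ell$, as $\rho^\ell$ on $f_\ell$, as $\rho^r$ on $U_{r+1}$, and as $0$ on $\mathbf 1$. For a Haar-distributed orthogonal map $O$ of $H$, put
$$\Pi=(\mathbf 1\mathbf 1^T+OD)/L .$$
This matrix is doubly stochastic and invertible, with $v_j=ODe_j$. Its simplex has diameter at most $\sqrt2$ and altitudes at least $\rho^r$.

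Let $\Pi'=\Pi J$, where $J$ is the identity with its first row replaced by $(e_1+e_L)^T/2$. This replaces $v_L$ by $(2v_L+v_1)/3$ and keeps the other vertices. The barycentric coordinates $\beta_1,\beta_L$ become $\beta_1-\beta_L/2$ and $3\beta_L/2$. Altitudes are the reciprocals of the gradient norms of the barycentric coordinates, so the new altitudes are at least $2\rho^r/3$. Both matrices therefore have aspect ratio at most $3\rho^{-r}=\chi$. The prior selects $\Pi$ or $\Pi'$ with equal probability.

Lemma 1 shows that, in a random direction, block $\ell$ protrudes beyond all later blocks.

**Lemma 1.** *For each $\ell\le r$, there is $\theta>0$ such that a uniform unit vector $z\in U_\ell$ satisfies*
$$\max_{j\in B_{>\ell}}(Dz)_j\le\theta\|z\|,\qquad\max_{j\in B_\ell}(Dz)_j\ge2\theta\|z\|\tag{5}$$
*except with probability at most $p=4Le^{-A_4\Lambda(m,q)}$.*

*Proof.* Let $d=\dim U_\ell\ge m$. Write $\rho^{1-\ell}Dz=z^E+\rho D'z$, where $z^E$ is the projection of $z$ onto $E_\ell$ and $\|D'\|\le1$. Put $M(z)=\max_{j\in B_\ell}z^E_j$. For any $s>0$, (5) holds with $\theta=\rho^{\ell-1}s/(3\sqrt d)$ provided that
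$$M(z)\ge s/\sqrt d\qquad\text{and}\qquad\rho\|D'z\|_\infty\le s/(3\sqrt d).$$
Write $z=\gamma/\|\gamma\|$ with $\gamma$ standard Gaussian in $U_\ell$. For any $\lambda\ge1$, the failure probability is at most
$$2Le^{-qs^2/18}+e^{-m(\lambda-1)^2/2}+\Pr(M(\gamma)\le\lambda s).\tag{6}$$

The variable $M(\gamma)$ is distributed as the maximum minus the mean of $m$ independent standard normals. We claim that, for $t>0$,
$$\Pr(M(\gamma)\le t)\le\min\big\{2\exp(-me^{-t^2}/4),\ (2t)^{m-1}\big\}.\tag{7}$$
The mean is independent of the maximum minus the mean, and is nonpositive with probability $1/2$. Thus the probability is at most $2\Pr(Z\le t)^m$, and (3) gives the first bound.

For the second bound, $\{x\in E_\ell:\max_{j\in B_\ell}x_j\le t\}$ is a simplex of volume $\sqrt m\,(mt)^{m-1}/(m-1)!$. The Gaussian density is at most $(2\pi)^{-(m-1)/2}$. By Stirling's inequality, the product is at most $(e/\sqrt{2\pi})^mt^{m-1}\le(2t)^{m-1}$.

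We now choose $s$ and $\lambda$, writing $\Lambda=\Lambda(m,q)$.

- If $q\le m$, take $\lambda=2$ and $s^2=\frac18\log(em/q)$. The terms of (6) are at most $2Le^{-\Lambda/144}$, $e^{-\Lambda/2}$ and $2e^{-\Lambda/11}$. The last estimate uses (7) and $\sqrt x\ge\log x$.
- If $q=\beta m$ with $\beta\ge6^8$, take $\lambda=\beta^{1/8}$ and $s=3\beta^{-3/8}$. The terms are at most $2Le^{-m\beta^{1/4}/2}$, $e^{-m\beta^{1/4}/8}$ and $\beta^{-m/16}$, while $\Lambda=m\log(e\beta)$.
- If $m<q<6^8m$, use the choices for $q=m$. The bound (6) does not increase with $q$, and $\Lambda$ changes by a bounded factor.

In each case, (6) is at most $4Le^{-A_4\Lambda}$. ∎

**Step 1: truncated oracles.** Let $\mathcal K_\ell$ be the cone defined by the columns of $\Pi$ in $B_{\le\ell}$. For $\ell\le r$,
$$\mathcal K(\Pi)\subseteq\mathcal K(\Pi')\subseteq\mathcal K_\ell .$$
Run the algorithm, answering round $\ell$ with $\mathcal K_\ell$ in place of $\mathcal K(\Pi)$ and with the constraint $\nu\le1$. If such an answer is correct for $\Pi$, the inclusions show that it is correct for $\Pi'$ too.

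Condition on the seed and on the restriction of $O$ to $H\cap U_\ell^\perp$. This determines $v_j$ for $j\in B_{<\ell}$, and hence all calls of round $\ell$. For $x\in H$, let $z(x)$ be the projection of $O^Tx$ onto $U_\ell$. Its norm is determined by the conditioning, and its direction is uniform. Vectors orthogonal to $U_\ell$ are constant on $B_{\ge\ell}$, so
$$\langle x,v_j\rangle=\phi(x)+(Dz(x))_j\qquad(j\in B_{\ge\ell})$$
for a linear function $\phi$ determined by the conditioning. Call $x$ *good* if $z(x)$ satisfies (5). Any $x$ determined by the conditioning is good with probability at least $1-p$.

**Step 2: one call.** Consider a call $(u-x\mid u-y)$ in round $\ell$. By (2), the constraints on $\nu\in[0,1]$ indexed by $j\in B_{\ge\ell}$ are
$$(Dz_\nu)_j\le\alpha_\nu,\qquad\text{where }z_\nu=z(x-\nu y),\quad\alpha_\nu=1-\nu-\phi(x-\nu y).$$
The closed interval $I=\{\nu\in[0,1]:\theta\|z_\nu\|\le\alpha_\nu\}$ is determined by the conditioning. Let $\nu_0=\max I$, or $\nu_0=0$ if $I$ is empty. We claim that the truncated answer is correct whenever $x$, $y$, $-y$ and $x-\nu_0y$ are good.

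Since $x$ and $y$ are good, the two oracles agree on validity. Suppose the call is valid. Then $0\in I$ by (5). The constraints in $B_{>\ell}$ hold at $0$ and at $\nu_0$, and hence throughout $I$. It remains to show that the truncated feasible interval, which contains $0$, lies in $I$.

This is clear if $\nu_0=1$. Otherwise $\theta\|z_{\nu_0}\|=\alpha_{\nu_0}$. If $z_{\nu_0}\ne0$, then (5) shows that $\nu_0$ violates a constraint in $B_\ell$. If $z_{\nu_0}=0$, then for $\nu>\nu_0$ we have $z_\nu=(\nu-\nu_0)z(-y)$, and so
$$\max_{j\in B_\ell}(Dz_\nu)_j\ge\theta\|z_\nu\|>\alpha_\nu .$$
In both cases no $\nu>\nu_0$ is feasible, which proves the claim.

**Step 3: conclusion.** With probability at least $1-4Np$, all truncated answers are correct. The algorithm then returns the same $C$ on $\Pi$ and $\Pi'$.

If $C$ approximately succeeds on $\Pi$, some row of $C\Pi$ is at $\ell_1$ distance less than $1/2$ from $e_1$. Since $J$ is stochastic, the same row of $C\Pi'$ is at distance less than $1/2$ from $(e_1+e_L)/2$. That point is at distance at least $1$ from every $e_j$, so $C$ fails on $\Pi'$. The probability of approximate success is therefore at most $\frac12+2Np$. Now apply (4). ∎

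**Remark.** The proof also permits a separate ratio $\rho_\ell$ for each block. The calls of round $\ell$ depend only on $\rho_1,\dots,\rho_{\ell-1}$, so the ratios can be chosen successively small. Hence fewer than $L/2$ rounds do not suffice for all $\Pi$ even if the batch sizes are merely finite and depend on earlier answers.

#### 8.2.3 Proof of Theorem 2

We use queries that are better suited to induction. An *LP query* to a simplicial cone $\mathcal K\subset\mathbb R^n$ consists of an affine subspace $E$ and a list of linear functions that separates the points of $E$. The answer is the lexicographic maximum of $E\cap\mathcal K$, or "none" if there is no maximum.

Lemma 2 removes known constraints at a bounded cost in success probability.

**Lemma 2.** *Let $Q$ be a known polyhedron, defined by equations and $t$ inequalities, and let $\Phi$ be a known affine map. With at most one LP query to $\mathcal K$, one can correctly report the lexicographic maximum of $\{y\in Q:\Phi(y)\in\mathcal K\}$, or its nonexistence, with probability at least $1/(2^t+1)$.*

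*Proof.* Guess uniformly either "none" or the set of inequalities that are tight at the maximum $y^*$. Suppose that $y^*$ exists and the guess is right. Let $F$ be the affine subspace given by the equations and the tight inequalities.

A local lexicographic maximum of a convex set is global, so $y^*$ is the maximum of $\{y\in F:\Phi(y)\in\mathcal K\}$. The map $\Phi$ is injective on $F$, since otherwise $y^*$ could be improved along a fiber. Query $\Phi(F)$ with the order transported from $F$. ∎

Call a prior on simplicial cones *bounded* if all its cones lie between two fixed solid, pointed circular cones with a common axis.

**Claim.** *For all $r\ge0$, $N$ and $\delta>0$, there is a bounded prior on cones in $\mathbb R^n$, $n=2^{r+1}$, under which $N$ LP queries in $r$ rounds identify the cone with probability at most $\delta$.*

The claim implies the theorem. The cones $\mathbb R_+^{L-n}\times\mathcal K$ share an open subset and a strictly positive linear function. Choose a basis of $\mathbb R^L$ that lies in all of them and on which this function equals $1$. In these coordinates, the facet normals of each cone are nonnegative and can be scaled to sum to $\mathbf 1$. Each cone is thus $\mathcal K(\Pi)$ for an invertible stochastic $\Pi$.

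To simulate a call, guess whether it is valid and apply Lemma 2 to (1), with $t\le2L$. All $N$ simulations are right with probability bounded below in terms of $L$ and $N$. The rows of a successful output generate $\mathcal K(\Pi)$. Since $\delta$ in the claim is arbitrary, the theorem follows.

We prove the claim by induction. For $r=0$, take $\{(s,z):-s\le z\le\xi s\}$ with $\xi$ uniform on $[1,2]$.

**Step 1: the construction.** Let $r\ge1$ and $b=2^r$. Draw $\mathcal K\subset\mathbb R\times\mathbb R^{b-1}$ from the prior for $r-1$ rounds, $N$ queries, and $\delta'=\frac\delta2(2^b+1)^{-N}$. After a fixed rescaling,
$$\mathcal K_{\rm in}=\{(s,z):\|z\|\le2s\}\ \subseteq\ \mathcal K\ \subseteq\ \{(s,z):\|z\|\le\beta s\}=\mathcal K_{\rm out}$$
for some $\beta$. Let $\mathcal A\subset\mathbb R\times\mathbb R^{b-1}$ be the cone over a centered regular simplex of circumradius $1$. Then
$$\{(t,y):\|y\|\le t/b\}\ \subseteq\ \mathcal A\ \subseteq\ \{(t,y):\|y\|\le t\}.$$

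Use coordinates $(t,y,s,z)$ on $\mathbb R^{2b}$. Put $o=(1,0,1,0)$ and $\epsilon=1/(2b\beta)$. The hyperplane $X=\{\epsilon t+s=0\}$ is the direct sum of
$$X_1=\{(0,x,0,x)\},\qquad X_2=\mathbb R\,(1,0,-\epsilon,0),\qquad X_3=\{(0,x,0,0)\},$$
where $x$ ranges over $\mathbb R^{b-1}$. Give $X$ an inner product that makes these spaces orthogonal.

Let $O$ be a Haar orthogonal map of $X$. Let $\Gamma$ multiply $X_i$ by $e^{-\omega(i+\xi)}$, where $\xi$ is uniform on $[0,1]$ and $\omega$ is large. Take $O$, $\xi$ and $\mathcal K$ independent, and extend $\Theta=\Gamma O$ by $\Theta o=o$. The new cone is $\Theta^{-1}(\mathcal A\times\mathcal K)$. For each $\omega$, this prior is bounded.

**Step 2: the effect of $\Theta$ on a subspace.** Let $\mathcal Y_d$ be the compact set of $d$-dimensional subspaces of $X$ that lie in $X_1$ (if $d\le b-1$) or contain $X_1\oplus X_2$ (if $d\ge b$). Put
$$\mathcal Z_d=\mathcal Y_d\cup\{\mathbb Ro\oplus Y:Y\in\mathcal Y_{d-1}\}.$$
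We show that the Grassmannian distance from $\Theta V$ to $\mathcal Z_d$ tends to zero in probability as $\omega\to\infty$, uniformly over $d$-dimensional subspaces $V$. This is trivial for $d=0$ and $d=2b$.

Take coordinates on $X$ ordered by the blocks $X_1,X_2,X_3$. Let $V_0=V\cap X$ have dimension $j$. Almost surely, $OV_0$ is the graph of a linear map over the first $j$ coordinates. The map $\Gamma$ preserves the entries of its matrix within a block, and multiplies the other entries by at most $e^{-\omega}$. Hence $\Theta V_0$ tends to some $Y\in\mathcal Y_j$. This settles the case $V\subseteq X$.

Otherwise $V=V_0\oplus\mathbb R(o+Rx)$, where $R\ge0$ and $x\in X$ is a unit vector orthogonal to $V_0$. Modulo $OV_0$, the vector $Ox$ equals a vector $x'$ supported on the coordinates after the $j$th. Almost surely $x'_{j+1}\ne0$. Let $x''$ be the part of $x'$ in the block containing coordinate $j+1$, and let $\sigma$ be the multiplier of $\Gamma$ on that block. Then
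$$\Gamma(o+Rx')=o+R\sigma x_\omega,\qquad\text{where }x_\omega\to x''.$$
Since $\log\sigma$ is uniform on an interval of length $\omega$, $\min(R\sigma,1/(R\sigma))\to0$ in probability, uniformly in $R$. So $\Theta V$ is close to $\mathbb Ro\oplus Y$ or to $\mathbb Rx''\oplus Y\in\mathcal Y_{j+1}$. The law of $(OV_0,x')$ depends only on $j$, which gives uniformity in $V$.

**Step 3: the first round.** Fix a query and apply $\Theta$ to it, obtaining a query $E$ to $\mathcal A\times\mathcal K$. We show that, with probability tending to $1$ uniformly over queries, the answer is one of
$$\text{"none"},\qquad\operatorname{lexmax}\,E\cap(\mathcal A\times\mathbb R^b),\qquad\operatorname{lexmax}\,E\cap(\mathcal A\times\{0\}).\tag{8}$$
This is clear if $E$ is a point. It is also clear if $0\in E$, since the maximum of a cone can only be $0$.

Assume then that $k=\dim E\ge1$, that $0\notin E$, and that the maximum $a=(t,y,s,z)$ exists. Let $\varphi$ be the first objective that is not constant on $E$. Put
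$$V=\operatorname{span}E,\qquad V'=(E-E)\cap\ker\varphi .$$
These are images under $\Theta$ of fixed subspaces, of dimensions $k+1$ and $k-1$.

The function $\varphi(a)-\varphi(\cdot)$ on $E$ extends to a nonzero linear function $g$ on $V$, which vanishes at $a$ and on $V'$. If $x\in V\cap(\mathcal A\times\mathcal K)$, then for small $\tau>0$ the point $a+\tau x$ is a positive multiple of a feasible point. Hence $g(x)\ge0$. By Farkas' lemma, $g$ extends to a linear function $(g_t,g_y,g_s,g_z)$ that is nonnegative on $\mathcal A\times\mathcal K$. Consequently,
$$\|y\|\le t,\quad\|z\|\le\beta s,\quad\|g_y\|\le bg_t,\quad2\|g_z\|\le g_s,\quad a\in V,\quad g(a)=0,\quad g|_{V'}=0.\tag{9}$$

It suffices to prove that
$$\|z\|<2s\qquad\text{or}\qquad\beta\|g_z\|<g_s.\tag{10}$$
In the first case, the constraints of $\mathcal K$ are slack, so $a$ is the second candidate in (8). In the second case, $g(a)=0$ forces $(s,z)=0$, so $a$ is the third.

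Normalize $a$ and $g$ to unit length. Conditions (9) are closed, and (10) is open. By compactness and Step 2, it is enough to deduce (10) from (9) when $V\in\mathcal Z_{k+1}$ and $V'\in\mathcal Z_{k-1}$ exactly.

By (9), $\epsilon t+s>0$ and $g(o)>0$. Thus $V\not\subseteq X$ and $o\notin V'$. It follows that $V=\mathbb Ro\oplus Y$ with $Y\in\mathcal Y_k$, and that $V'\in\mathcal Y_{k-1}$. There are three cases.

- If $k\le b-1$, then $s=t>0$ and $z=y$. So $\|z\|\le s<2s$.
- If $k\ge b+1$, then $g$ vanishes on $X_1\oplus X_2$. So $g_z=-g_y$ and $g_t=\epsilon g_s$, with $g_s>0$. Therefore $\beta\|g_z\|\le\beta b\epsilon g_s<g_s$.
- If $k=b$, then $z=y$ and $g_z=-g_y$, so $g_tt+g_ss=0$. If $g_t>0$, then $t=0$, $z=0$ and $s>0$. If $g_t=0$, then $g_z=0$ and $g_s>0$.

In each case (10) holds.

**Step 4: induction.** Choose $\omega$ so that all first-round answers belong to (8) with probability at least $1-\delta/2$. Suppose an $r$-round algorithm identifies the new cone with probability $\pi$.

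We obtain an $(r-1)$-round algorithm for $\mathcal K$ as follows. Draw $\Theta$, guess each first-round answer from (8), and answer later queries by Lemma 2 with $t=b$. This algorithm identifies $\mathcal K$ with probability at least $(\pi-\delta/2)(2^b+1)^{-N}$. That probability is at most $\delta'$, so $\pi\le\delta$. ∎

### 8.3 Sufficient Conditions

#### 8.3.1 Proof of Theorem 4

Put $m=L/r$, $q=\chi^{2/r}$ and $\Lambda=\Lambda(m,q)$.

Theorem 1 gives $N^*\ge e^{A_1\Lambda}/(48L)$. All stochastic matrices near the identity have aspect ratio below $3$, so Proposition 1 gives $N^*\ge L(L-1)$. Together these prove the lower bound.

For the upper bound, run BatchDemix with
$$n=50\Lambda,\qquad p=\frac{e^{-2n}}{4L},\qquad k=\Big\lceil\frac{\log(6rL)}p\Big\rceil,\qquad\eta=\frac1{6rkL^2\chi}.$$
It makes at most $rkL\le L^{O(1)}e^{100\Lambda}$ calls. Let $R_\ell$ be the diameter of the projection of the simplex onto the space $W$ determined by the first $\ell-1$ rounds. Every altitude of the original simplex is at least $R_1/\chi$.

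**Step 1: the readings are correct.** Suppose that $T$ consists of vertices. If $v_i\ne v_j$ are not both in $T$, then $\langle g,v_i-v_j\rangle$ is Gaussian with standard deviation at least $R_1/\chi$. Its absolute value is at most $\eta R_1$ with probability at most $\eta\chi$. By a union bound, with probability at least $5/6$, every retained reading in every round is the maximizing vertex.

Call a vertex outside $T$ *heavy* in a given round if it maximizes $\langle g,\cdot\rangle$ with probability at least $p$. The probability of ever missing a heavy vertex is at most $rLe^{-kp}\le1/6$. We show that the algorithm succeeds when neither kind of failure occurs.

**Step 2: progress in one round.** Let $T'$ be the nonempty set of vertices known after round $\ell$. Let $y_j$ be the projection of $v_j$ onto that round's space $W$. Let $b_\ell$ be the number of distinct projections of points of $T'$. Previously known vertices have a common projection, so $\sum_\ell b_\ell\le L+r\le2L$.

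For $v_j\notin T'$, write $y_j=y+z$, where $y$ is the nearest point in the affine hull of the projections of $T'$. For $v_i\in T'$, we have $z\perp y_i-y$ and $\|y_i-y\|\le R_\ell$. Define $s>0$ by
$$s^2=-2\log(1-e^{-2n/b_\ell}).$$
For a fresh standard Gaussian $g\in W$, consider the event
$$|\langle g,y_i-y\rangle|\le sR_\ell\ \text{ for all }v_i\in T',\qquad\langle g,z\rangle>sR_\ell .$$
Its two parts are independent. By Šidák's inequality and (3), it has probability at least $e^{-n}\cdot\frac14\exp(-s^2R_\ell^2/\|z\|^2)$.

On this event, the maximizing vertex is outside $T'$ and is therefore not heavy. So the event has probability at most $Lp=e^{-2n}/4$. Comparing the two bounds gives $\|z\|\le sR_\ell/\sqrt n$, and hence $R_{\ell+1}\le2sR_\ell/\sqrt n$.

For $t>0$, we have $-\log(1-e^{-t})\le3e^{-t}\log(e+1/t)$. Indeed, the left side is at most $2e^{-t}$ for $t\ge1$, and at most $\log(1+1/t)$ for $t\le1$. Therefore
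$$\Big(\frac{R_{\ell+1}}{R_\ell}\Big)^2\le\frac{24}n\,e^{-2n/b_\ell}\log\Big(e+\frac{b_\ell}{2n}\Big).$$

**Step 3: all rounds.** Suppose that a vertex is still missing after round $r$. The logarithm of the last bound is concave and increasing in $b_\ell$, and the mean of the $b_\ell$ is at most $2m$. Jensen's inequality gives
$$\Big(\frac{R_{r+1}}{R_1}\Big)^{2/r}\le\frac{24}n\,e^{-n/m}\log\Big(e+\frac mn\Big)\le\frac{48}{50q}.$$
For the second inequality when $q\ge m$, use $n\ge50m$ and $e^{-n/m}\le m/q$. When $q<m$, use $n=50q\log(em/q)$ and $\log(e+m/n)\le2\log(em/q)$.

Thus $R_{r+1}<R_1/\chi$. But the missing vertex is at distance at least $R_1/\chi$ from the affine hull of the known vertices, which is a contradiction. ∎

#### 8.3.2 Proof of Theorem 5

**Step 1: linear programs as calls.** Let $a\in\mathcal K(\Pi)$ be nonzero. Let $W\subseteq H$ have dimension $k\ge1$, and let $0\ne g\in W$. Obtain $d_1,\dots,d_k$ by adding $\eta g$ to the vertices of a fixed centered regular simplex in $W\cap g^\perp$. For $k=1$, this means $d_1=\eta g$. Consider the call
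$$(a\mid a-\eta d_1,\dots,a-\eta d_k),$$
with all arguments divided by $\langle a,\mathbf 1\rangle$.

Suppose that it is valid. Every feasible $\nu$ has $\sum_i\nu_i<1$, because $H\cap\mathcal K(\Pi)=\{0\}$. Substitute $x=\eta\sum_i\nu_id_i/(1-\sum_i\nu_i)$. Then $\langle g,x\rangle$ is an increasing function of $\sum_i\nu_i$, so the call solves
$$\max\{\langle g,x\rangle:\ x\in\operatorname{cone}(d_1,\dots,d_k),\ a+x\in\mathcal K(\Pi)\}.\tag{11}$$
For small $\eta$, this cone contains any given compact subset of $\{x\in W:\langle g,x\rangle>0\}$.

**Step 2: tasks.** For $S\subseteq[L]$, let $Z_S=\{a:\langle a,c_j\rangle=0\text{ for all }j\in S\}$. A *marker* of $S$ is a vector $a_S\in Z_S$ with $\langle a_S,c_j\rangle>0$ for all $j\notin S$.

A *task* concerns a pair $S\subset S'$, with $G=S'\setminus S$. The algorithm knows $Z_S$, $Z_{S'}$, markers $a_S$ and $a_{S'}$, and a linear function $\psi$ on $Z_S$. The function $\psi$ is a combination of the $\langle\cdot,c_j\rangle$, $j\in G$, with positive coefficients. When $S'=[L]$, it is the restriction of $\langle\cdot,\mathbf 1\rangle$. The first task is $(\emptyset,[L])$, with markers $u$ and $0$.

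In each round, SplitDemix splits every task with $|G|\ge2$. For almost every seed, the following properties are maintained as $\eta\to0$.

- The sets, subspaces and functions in each task, and the numbers $\langle a_S,c_j\rangle$ for $j\in G$, are eventually independent of $\eta$.
- The positive inner products of markers with columns stay bounded away from zero.
- Markers created in round $t$ have norm $O(\eta^{-t})$.

**Step 3: splitting a task.** Let $Y$ be the orthogonal complement of $Z_{S'}\cap H$ in $\ker\psi\cap H$. It is a complement of $Z_{S'}$ in $\ker\psi$, because either $S'=[L]$ and $\ker\psi\subseteq H$, or $a_{S'}\notin H$. Hence
$$\{x\in Y:\langle a_S+x,c_j\rangle\ge0\text{ for all }j\in G\}$$
is a simplex of dimension $|G|-1$ with $0$ in its interior.

Draw a uniform subspace $W\subseteq Y$ of dimension $k=\lfloor|G|/2\rfloor$ and a standard Gaussian $g\in W$. For small $b\in Z_S$, let $x(b)$ solve
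$$\max\{\langle g,x\rangle:\ x\in W,\ \langle a_S+b+x,c_j\rangle\ge0\text{ for all }j\in G\}.$$
Almost surely, this program is nondegenerate at $b=0$. It has a unique solution and a positive value. Its tight set $G^*$ consists of $k$ constraints that are independent on $W$, with positive multipliers $\lambda_j$.

Put $S^*=S\cup G^*$. For small $b$, the tight set is unchanged. Hence $b+x(b)-x(0)$ is the projection of $b$ onto $Z_{S^*}$ along $W$, and
$$\psi^*(b):=\langle g,x(b)-x(0)\rangle=\sum_{j\in G^*}\lambda_j\langle b,c_j\rangle .$$
So $Z_{S^*}$ and $\psi^*$ are determined by the values of $x(b)$ at $0$ and at $\eta$ times a basis of $Z_S$.

We obtain these values simultaneously from (11), with $a=a_S+b+a_{S'}/\eta$. The constraints in $S$ hold identically on $a+W$. Those outside $S'$ are slack on the bounded region allowed by $G$, once $\eta$ is small. The calls are then valid and return $x(b)$.

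Set $a_{S^*}=a_S+x(0)+a_{S'}/\eta$. Replace the task by $(S,S^*)$ with function $\psi^*$, and by $(S^*,S')$ with the restriction of $\psi$. The formula for $a_{S^*}$ shows that the properties in Step 2 persist.

**Step 4: reading the columns.** After $\lceil\log_2L\rceil$ rounds, every task has $|G|=1$. There have been $L-1$ splits, each with at most $L+1$ calls. Relabel the columns so that the chain of sets is $[0]=\emptyset,[1],\dots,[L]$.

For all $i,j\in[L]$, make the two-sample call $(a_{[j]}+\eta^{L+1}e_i\mid a_{[j-1]})$, with both arguments normalized. Undoing the normalization gives
$$\min_{l\ge j}\frac{\langle a_{[j]}+\eta^{L+1}e_i,c_l\rangle}{\langle a_{[j-1]},c_l\rangle}.$$
The terms with $l>j$ are at least a constant times $\eta^L$. For small $\eta$, the minimum is therefore the term with $l=j$, which equals $\eta^{L+1}\Pi_{ij}/\langle a_{[j-1]},c_j\rangle$.

This determines each column up to a positive factor, and $\sum_jc_j=\mathbf 1$ determines the factors. The total number of calls is at most $(L^2-1)+L^2$. ∎
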